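\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\1{\mathbf{1}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cP{\mathcal{P}}
\def\la{\lessapprox}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Minimax rates for semiparametric Gaussian copula classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider two high-dimensional classes that share a Gaussian copula and have unknown, class-specific marginals. We replace the excess risk bound of Zhao and Wegkamp by a faster, explicit rate, attained by a rule without tuning parameters. For margin exponents up to one, this rate is minimax up to a power of $\log n$, jointly in the sample size, the dimension and the sparsity indices. For larger margin exponents and marginals of smoothness at least one, we show that the minimax rate obeys a different formula. On Gaussian data our rule nearly attains the parametric rate $n^{-1}$, where the earlier guarantee was $n^{-1/2}$.
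\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}

Let $(X,Y)\in\RR^d\times\{0,1\}$ have equally likely labels. Let $P_y$ be the law of $X$ given $Y=y$, with density $p_y$, and put $P=(P_0+P_1)/2$ and $\Lambda=\log(p_1/p_0)\in[-\infty,\infty]$. The Bayes rule is $\delta^*=\1\{\Lambda\ge0\}$, and the excess risk of a rule $\delta$ is
\[
\cE(\delta)=\frac12\int|p_1-p_0|\,\1\{\delta\ne\delta^*\}.
\]
We observe $n$ independent vectors from each class.

Suppose that $P_0$ and $P_1$ have continuous marginals $F_{i|y}$ and a common Gaussian copula with correlation matrix $\Sigma=\Omega^{-1}$. In other words, with $a_{i|y}=\Phi^{-1}\circ F_{i|y}$, the vector $a_y(X)=(a_{i|y}(X_i))_{i\le d}$ is $N(0,\Sigma)$ under $P_y$. When the marginals have densities $f_{i|y}$,
\begin{equation}\label{eq:density}
p_y(x)=|\Omega|^{1/2}\exp\Big\{-\frac12a_y(x)^T(\Omega-I)a_y(x)\Big\}\prod_{i=1}^df_{i|y}(x_i).
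\end{equation}
As in \cite{ZW}, we call the exponential the copula part and the product the naive Bayes part.

Most work on copula discriminant analysis requires a single transformation to make both classes Gaussian \cite{LJ,HZL,MZ}. This includes the quadratic extension in \cite{CZ21} and the recent clustering results in \cite{ZWWZZ}. No density has to be estimated in those models. Zhao and Wegkamp \cite{ZW} allowed each class its own transformation, as we do. To our knowledge, their Theorem~2.12 is still the best excess risk bound for this model in high dimensions.

\subsection{Limitation of the existing bound}\label{sec:limit}

Under a margin assumption with exponent $\alpha$, and ignoring logarithms and sparsity indices, that bound is
\begin{equation}\label{eq:ZW}
P(A_t^c)+\frac1{nt^2}+t^{1+\alpha}.
\end{equation}
Here $t$ is a tuning parameter, written $n^{\gamma/4-1/2}$ in \cite{ZW}, and $A_t^c$ is an exclusion set on which no guarantee is given. Even without its first term, \eqref{eq:ZW} is at least $n^{-(1+\alpha)/(3+\alpha)}$. The first term is bounded in \cite{ZW} only for Gaussian classes, where the resulting rate is $n^{-1/2+o(1)}$. The theorem also needs the nonzero entries of $\Omega-I$ to be large enough, all $2d$ marginals to have known smoothness, and $d$ to be polynomial in $n$. No minimax lower bound is given.

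\subsection{Proposed approach}

We remove these requirements, replace the exclusion probability by a tail condition, and determine the minimax rate. We treat the classifier as the exact Bayes rule of two estimated laws. Each marginal is estimated in a loss that mixes the Hellinger and $L^1$ distances, and we prove that a Gaussian copula transmits this loss additively over the coordinates (Proposition~\ref{prop:stable}). A region of low density is then charged for the error made on it, and not for its whole probability.

Several ingredients come from earlier work. The effect of tails on low-dimensional classification is studied in \cite{GKM,CBS}, and density estimation adapted to tails and low-density regions in \cite{GL,PR}. Our density estimator uses the intersection of confidence intervals of \cite{GN}. Our screening test resembles dynamic slicing \cite{JYL}. We estimate rows of $\Omega$ from Kendall's tau \cite{LHYLW} by a version of CLIME \cite{CLL}, calibrated in the manner of \cite{ZL}. Other borrowed ideas are credited where they are used.

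\subsection{Outline of the paper}

Section~\ref{sec:main} defines the rule and states the results. Sections~\ref{sec:copula} and~\ref{sec:naive} analyze the copula part and the naive Bayes part. The proofs for these three sections are in Sections~\ref{sec:pf2}, \ref{sec:pf3} and~\ref{sec:pf4}.

\subsection{Conventions and notation}

Put $L=\log n$ and $\ell=\log(ed)$. Constants $c,C>0$ may depend on the parameters $\kappa,M,\beta,\tau,R,\alpha,C_0$ introduced below, but not on $n,d,s,m$. We assume that $n$ exceeds such a constant. We write $A\lesssim B$ for $A\le CB$, and $A\la B$ for $A\le CL^CB$. In particular, $\la$ hides no dependence on $d$.

Distribution functions are also viewed as measures, and $\wh F_{i|y}$ is the empirical version of $F_{i|y}$. The standard normal density is $\phi$, and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. A dyadic interval has the form $[j2^{-k},(j+1)2^{-k})$ with $k\ge0$; it is a unit interval if $k=0$. For $q>0$ we put $\bar q=\max(q,1)$.

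\section{Construction and performance of the decision rule}\label{sec:main}

\subsection{Exploiting sparsity}

The informative coordinates are $S=\{i:F_{i|0}\ne F_{i|1}\}$. We estimate $S$ by the set $T$ of those $i$ for which there are $N\ge1$ and disjoint intervals $I_1,\dots,I_N$ with
\[
\sum_{k=1}^N\Big(\wh F_{i|0}(I_k)^{1/2}-\wh F_{i|1}(I_k)^{1/2}\Big)^2>\frac{L^2(N+\ell)}n .
\]
This condition depends only on ranks and can be checked by dynamic programming.

\subsection{Estimation of the naive Bayes part}

Fix $i$ and $y$, and drop them from the notation. For a dyadic interval $J$, let $K_J$ be the kernel of the orthogonal projection of $L^2(J)$ onto the polynomials of degree at most $\lceil L\rceil$. For $x\in J$ put
\[
\wh f_J(x)=\int_JK_J(x,u)\,d\wh F(u),\qquad
\sigma_J=\frac{L^5}{|J|}\Big(\sqrt{\wh F(J)/n}+\frac1n\Big).
\]
Consider the dyadic intervals $J\ni x$ with $n^{-2}\le|J|\le1$. Going from the shortest to the longest, intersect the sets $[\wh f_J(x)-\sigma_J,\wh f_J(x)+\sigma_J]$ for as long as the intersection stays nonempty. Let $\wt f(x)$ be the distance from $0$ to the last nonempty intersection. Finally put $\wh f=\wt f/\int\wt f$, or $\wh f=\phi$ if $\int\wt f=0$.

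\subsection{Estimation of the copula part}

Let $\wh\Sigma_{jk}=\sin(\pi\wh\tau_{jk}/2)$, where $\wh\tau$ is the Kendall's tau matrix of the class $0$ sample, and let $\lambda=L\sqrt{\ell/n}$. For $i\in T$ let $\wh w_i$ solve the linear program
\[
\min_{w,b}\ b\quad\text{subject to}\quad\|w\|_1\le b,\qquad\|\wh\Sigma w-e_i\|_\infty\le\lambda b .
\]
Form the matrix with rows $\wh w_i^T$, $i\in T$. Let $A$ be the symmetric part of its $T\times T$ block, and let $B$ be its $T\times T^c$ block.

Given $x$, let $\wh a_y\in\RR^T$ have entries $\Phi^{-1}(\int_{-\infty}^{x_i}\wh f_{i|y})$. Let $\wh z\in\RR^{T^c}$ have entries $\Phi^{-1}(\wh F_{j|0}(x_j))$, with the argument clipped to $[1/n,1-1/n]$. The rule $\wh\delta_n$ chooses the label $y$ that maximizes
\begin{equation}\label{eq:rule}
\exp\Big\{-\frac12\wh a_y^T(A-I)\wh a_y-\wh a_y^TB\wh z\Big\}\prod_{i\in T}\wh f_{i|y}(x_i).
\end{equation}
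We read \eqref{eq:rule} as zero if $\wh a_y$ has an infinite entry, and we break ties in favor of $1$.

\subsection{Performance of the rule, and discussion}

\subsubsection{Collection of assumptions}

Fix $\kappa,M\ge1$, $\beta,R,C_0>0$, $\tau\in(0,1]$ and $\alpha\ge0$. The integers $1\le s\le d$ and $m\ge0$ may grow with $n$.

\begin{assumption}\label{as:sparse}
We have $|S|\le s$, $\lambda_{\max}(\Omega)\le\kappa$ and $\lambda_{\max}(\Sigma_{SS})\le\kappa$. The rows of $\Omega$ indexed by $S$ have $\ell_1$ norm at most $M$ and contain at most $m$ nonzero off-diagonal entries in total.
\end{assumption}

\begin{assumption}\label{as:smooth}
For $i\in S$ and $y\in\{0,1\}$, the marginal has a density $f$ whose derivative of order $\lceil\beta\rceil-1$ is H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $R$. Moreover,
\begin{equation}\label{eq:tail}
\int\min(f,\varepsilon)\le R\,\varepsilon^\tau\log(e/\varepsilon),\qquad0<\varepsilon\le1 .
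\end{equation}
\end{assumption}

\begin{assumption}\label{as:margin}
$P(0<|\Lambda|\le t)\le C_0t^\alpha$ for all $t>0$.
\end{assumption}

Let $\cP$ be the class of models satisfying all three assumptions. Condition~\eqref{eq:tail} holds with $\tau=1$ for bounded support or exponential tails, and with $\tau=k/(k+1)$ under a bounded $k$th moment. The densities may vanish anywhere, and the marginals outside $S$ need no density. The bound on $\Sigma_{SS}$ is automatic if $s\le\kappa$.

The rate in \cite{ZW} assumes that $\#\{i:F_{i|0}(x_i)\ne F_{i|1}(x_i)\}\le s$ for every $x\in\RR^d$. This is equivalent to $|S|\le s$, because the coordinates of $x$ can be chosen separately.

\subsubsection{Bounds on the excess risk}

Define
\[
\theta=\frac{\tau\beta}{\beta+1},\qquad q_0=2\theta,\qquad q_1=\Big(2+\frac1\beta\Big)\theta,
\]
so that $q_0<q_1<2$, and put
\[
\psi(q)=\Big(\frac s{n^\theta}\Big)^{\frac{1+\alpha}{\bar q+\alpha}}+\Big(\frac{s\ell}n\Big)^{\frac{1+\alpha}{2+\alpha}} .
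\]

\begin{theorem}\label{thm:main}
The rule $\wh\delta_n$, which uses none of the parameters of $\cP$, satisfies
\[
\sup_{\cP}\EE\,\cE(\wh\delta_n)\la\psi(q_1)+\Big(\frac{m\ell}n\Big)^{\frac{1+\alpha}2}.
\]
\end{theorem}

\begin{theorem}\label{thm:large}
Suppose that $\alpha>1$, $\beta\ge1$ and $s\le n^{1/4}$. There is a rule $\wt\delta_n$, depending on the parameters of $\cP$, with $\sup_\cP\EE\,\cE(\wt\delta_n)\la\psi(q_0)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Suppose that $\kappa,M\ge2$ and that $R$ exceeds a constant depending on $\beta$. Let $\mathcal R=\inf_{\wh\delta}\sup_\cP\EE\,\cE(\wh\delta)$, the infimum being over all empirical rules.
\begin{enumerate}
\item[(a)] If $\alpha\le1$ and $m^2\le\min(d,n/\ell)$, then $\mathcal R\gtrsim\min\{1,\psi(q_1)+(m\ell/n)^{(1+\alpha)/2}\}$.
\item[(b)] If $\alpha>1$, then $\mathcal R\gtrsim\min\{1,\psi(q_0)\}$.
\end{enumerate}
\end{theorem}

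The three terms in Theorem~\ref{thm:main} are the costs of estimating the informative marginals, of finding them, and of estimating the copula. Each responds differently to the margin exponent.

To compare with \eqref{eq:ZW}, let $s$ and $m$ be bounded and let $d$ be polynomial in $n$. Up to logarithms, $A_t^c$ contains the points at which $f_{i|0}\ne f_{i|1}$ and one of these densities is below $n^{-\beta/(\beta+1)}t^{-(2\beta+1)/(\beta+1)}$. In the worst case over $\cP$ this costs $n^{-\theta}t^{-q_1}$, so \eqref{eq:ZW} gives at best $n^{-\theta(1+\alpha)/(q_1+1+\alpha)}$. Theorem~\ref{thm:main} replaces $q_1+1$ by $\max(q_1,1)$, which is a polynomial gain for every $\alpha$, $\beta$ and $\tau$. The table gives some exponents of $1/n$.
\[
\begin{array}{l|cc}
&\text{bound \eqref{eq:ZW}}&\text{this paper}\\\hline
\beta=2,\ \tau=1,\ \alpha=1&4/11&1/2\\
\beta=2,\ \tau=1,\ \alpha=2&3/7&3/5\\
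\beta\to\infty,\ \tau=1&(1+\alpha)/(3+\alpha)&(1+\alpha)/(2+\alpha)\\
\text{Gaussian classes}&1/2&1
\end{array}
\]
If $\beta\ge1$ and $q_1>1$, the minimax exponent is discontinuous at $\alpha=1$. For $\beta=2$ and $\tau=1$ it jumps from $1/2$ to $4/7$.

The results have some limits. We do not optimize the powers of $\log n$ or track the dependence on $\kappa$ and $M$. The rule $\wt\delta_n$ uses an exhaustive search. For $\alpha>1$ with $\beta<1$ or $s>n^{1/4}$, Theorems~\ref{thm:main} and~\ref{thm:lower}(b) both hold but need not match.

\subsection{Case study: Gaussian classes}

\begin{theorem}\label{thm:gauss}
Let $P_y=N(\mu_y,\Sigma)$ satisfy Assumption~\ref{as:sparse}, and put $\Delta^2=(\mu_1-\mu_0)^T\Omega(\mu_1-\mu_0)>0$. The same rule $\wh\delta_n$ satisfies
\[
\EE\,\cE(\wh\delta_n)\la\frac{(s+m)\ell}{n\min(1,\Delta)},
\]
with constants depending only on $\kappa$ and $M$.
\end{theorem}

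This covers the case study of \cite{ZW}. For comparison, when the classes are known to be Gaussian, $\Delta\asymp1$ and $\Omega(\mu_1-\mu_0)$ has $k$ nonzero entries, the optimal rate is $k\log d/n$ \cite{CZ19}. In our setting $k$ can be as large as $s+m$.

\section{Detailed study of the copula part}\label{sec:copula}

\subsection{Preliminaries}

We compare laws by the hockey-stick divergence, familiar from differential privacy \cite{BO}:
\[
D_t(Q,Q')=\int\big\{(q-e^tq')_++(q'-e^tq)_+\big\}.
\]
It equals the $L^1$ distance at $t=0$, does not increase under measurable maps, and satisfies $Q(E)\le e^tQ'(E)+D_t(Q,Q')$ for every event $E$. Moreover,
\begin{equation}\label{eq:D}
\begin{gathered}
D_{t+u}(Q,Q'')\le e^uD_t(Q,Q')+e^tD_u(Q',Q''),\\
D_t(Q,Q')\le5H^2(Q,Q')/t\qquad(0<t\le1).
\end{gathered}
\end{equation}
The first line is subadditivity of the positive part. The second holds because $q-q'\le\coth(t/4)(\sqrt q-\sqrt{q'})^2$ when $q>e^tq'$.

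\begin{lemma}\label{lem:compare}
Let $\delta$ be a Bayes rule for a pair of laws $(Q_0,Q_1)$. The set $\{|\Lambda|>4t\}$ contributes at most $e^t\sum_yD_t(P_y,Q_y)$ to $\cE(\delta)$. Its complement contributes at most $2tP(0<|\Lambda|\le4t)$.
\end{lemma}

\begin{lemma}\label{lem:conc}
Let $\wh F$ be the empirical measure of $n$ draws from a continuous $F$. With probability at least $1-e^{-u}$, for all $N$ and all disjoint intervals $I_1,\dots,I_N$,
\[
\sum_k\big(\wh F(I_k)^{1/2}-F(I_k)^{1/2}\big)^2\lesssim(NL+u)/n .
\]
\end{lemma}

Let $\cG$ be the event on which this bound holds for every $\wh F_{i|y}$ with $u=\ell+2L$, and also with $u=3L$ if $i\in S$, and on which
\[
\|\wh\Sigma-\Sigma\|_{\max}\le\lambda,\qquad\|\wh\Sigma_{SS}-\Sigma_{SS}\|_{\max}\le L/\sqrt n .
\]
We have $\Sigma_{jk}=\sin(\pi\EE\wh\tau_{jk}/2)$, and $\mathbb P(|\wh\tau_{jk}-\EE\wh\tau_{jk}|>x)\le2e^{-\lfloor n/2\rfloor x^2/2}$ by Hoeffding's inequality for $U$-statistics. Hence $\mathbb P(\cG^c)\lesssim n^{-2}$ when $s\le n$. Our upper bounds are trivial when $s>n$, so it suffices to prove them on $\cG$.

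On $\cG$ the triangle inequality shows that $T\subset S$ and that, for all disjoint intervals $I_1,\dots,I_N$,
\begin{equation}\label{eq:drop}
\sum_k\big(F_{i|0}(I_k)^{1/2}-F_{i|1}(I_k)^{1/2}\big)^2\la(N+\ell)/n,\qquad i\notin T .
\end{equation}
The rule $\wh\delta_n$ then sees the coordinates outside $S$ only through ranks. In the analysis we may therefore take these coordinates to be standard normal, so that \eqref{eq:density} holds.

\subsection{Changing the marginals}

For $0<t\le1$ and integrable $f,g\ge0$, define
\[
\rho_t(f,g)=\int\min\big\{(\sqrt f-\sqrt g)^2/t,\ |f-g|\big\}.
\]

\begin{proposition}\label{prop:stable}
Let $Q_f$ and $Q_g$ have the Gaussian copula $\Sigma$, with $\lambda_{\max}(\Omega)\le\kappa$, and marginal densities $f_i$ and $g_i$ that agree for $i\notin S$. Then:
\begin{enumerate}
\item[(a)] $\|Q_f-Q_g\|_1\lesssim\sum_i\varepsilon_i\log(4/\varepsilon_i)$, where $\varepsilon_i=\|f_i-g_i\|_1$;
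\item[(b)] $H^2(Q_f,Q_g)\le\kappa\sum_iH^2(f_i,g_i)$;
\item[(c)] $D_t(Q_f,Q_g)\la\sum_{i\in S}\{\rho_t(f_i,\wt g_i)+1/n\}$ for any nonnegative multiples $\wt g_i$ of $g_i$.
\end{enumerate}
\end{proposition}

\subsection{Estimating the dependence}

\begin{lemma}\label{lem:chaos}
Let $\wt\Omega$ be symmetric, $\nu=\|\Sigma^{1/2}\wt\Omega\Sigma^{1/2}-I\|_F\le1/2$ and $t\ge C\nu L$. Under each of $N(0,\Sigma)$ and $N(0,\wt\Omega^{-1})$, their log density ratio lies in $[-t,t]$ with probability at least $1-1/n$. In particular, $D_t$ between them is at most $2/n$.
\end{lemma}

Let $Q_y$ have the true copula, the marginals $\wh f_{i|y}$ for $i\in T$, and the marginals $f_{i|0}$ for $i\notin T$. Put
\[
t_0=L^3\sqrt{(s+m)\ell/n},\qquad\omega(z)=(1+z^2)\min\{1,1/(n\phi(z))\},
\]
and note that
\begin{equation}\label{eq:omega}
\sup\omega\phi+\int\omega\phi\la1/n .
\end{equation}

\begin{proposition}\label{prop:copula}
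Suppose that $t_0\le1$. On $\cG$ there are laws $\wt Q_y$ and $\wh P_y$ such that:
\begin{enumerate}
\item[(a)] $\wh\delta_n$ is a Bayes rule for $(\wh P_0,\wh P_1)$;
\item[(b)] $D_t(Q_y,\wt Q_y)\le2/n$ and $D_t(\wt Q_y,\wh P_y)\la s\ell/(nt)$ for $t_0\le t\le1$;
\item[(c)] outside a set of $\wt Q_y$-probability at most $2/n$, we have $|\log(d\wh P_y/dQ_y)|\le t_0+2\sqrt{LW}+W$, where $0\le W(x)\la\ell\sum_jb_j\,\omega(a_{j|0}(x_j))$ for weights $b_j\ge0$ with $\sum_jb_j\le sM$.
\end{enumerate}
\end{proposition}

\section{Detailed study of the naive Bayes part}\label{sec:naive}

\subsection{Partitions adapted to a density}

Let $f$, with measure $F$, be as in Assumption~\ref{as:smooth}. For a constant $\eta\in(0,1]$, call a dyadic interval $I$ \emph{$\eta$-flat} if
\[
\sup_If\le(1+\eta)\inf_If\qquad\text{and}\qquad|I|^{\beta+1}\le\eta F(I).
\]
Call it \emph{good} if it is $1$-flat and $|I|^{2\beta+2}\le F(I)/n$.

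\begin{lemma}\label{lem:part}
Partition $\RR$ by repeated bisection of the unit intervals. Suppose that every bisected interval has mass above $1/n$ and is not $\eta$-flat (respectively, not good). Then the cells of mass at most $L^3/n$ have total mass $\la n^{-\theta}$. Moreover, with $q=q_0$ (respectively, $q=q_1$),
\begin{equation}\label{eq:count}
\#\{\text{cells }I:F(I)>w\}\la n^{1-\theta}(nw)^{q/2-1},\qquad1/n\le w\le1 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:sum}
Let $\mathcal I$ be a family of disjoint intervals of mass above $1/n$ that satisfies \eqref{eq:count}. Let $g,g'\ge0$ and $b\ge0$. Suppose that the integral of $g+g'$ is $\la F(I)$ over each $I\in\mathcal I$, and is $\la n^{-\theta}$ outside their union. Suppose also that the integral of $(\sqrt g-\sqrt{g'})^2$ over any $N$ members of $\mathcal I$ is $\la(N+b)/n$. Then
\[
\rho_t(g,g')\la n^{-\theta}t^{1-\bar q}+b/(nt),\qquad0<t\le1 .
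\]
\end{lemma}

\subsection{Accuracy of the marginals}

\begin{proposition}\label{prop:marg}
On $\cG$ the following hold for $i\in S$, $y\in\{0,1\}$ and $0<t\le1$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:smooth}, $\rho_t(f_{i|y},\wt f_{i|y})\la n^{-\theta}t^{1-\bar q_1}$.
\item[(b)] Under Assumption~\ref{as:smooth}, if $i\notin T$, then $\rho_t(f_{i|1},f_{i|0})\la n^{-\theta}t^{1-\bar q_1}+\ell/(nt)$.
\item[(c)] If $f_{i|y}=\phi(\cdot-\mu)$, then $|\wt f_{i|y}(\mu+z)-\phi(z)|\la\sqrt{\phi(z)/n}+n^{-1}\1\{|z|\le2\sqrt L\}$.
\end{enumerate}
\end{proposition}

\section{Proofs for Section~\ref{sec:main}}\label{sec:pf2}

\subsection{Proof of Theorem~\ref{thm:main}}

Let
\[
t=\max\big\{(sn^{-\theta})^{1/(\bar q_1+\alpha)},\ (s\ell/n)^{1/(2+\alpha)},\ t_0\big\}.
\]
The claim is trivial if $t>1$. Otherwise, Propositions~\ref{prop:stable}(c), \ref{prop:marg}(a,b) and~\ref{prop:copula}(b), together with \eqref{eq:D}, give on $\cG$
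\[
D_{3t}(P_y,\wh P_y)\la sn^{-\theta}t^{1-\bar q_1}+s\ell/(nt)\le2t^{1+\alpha}.
\]
Lemma~\ref{lem:compare} and Assumption~\ref{as:margin} yield $\cE(\wh\delta_n)\la t^{1+\alpha}$. The theorem follows because $(s\ell/n)^{1/2}\le(s\ell/n)^{1/(2+\alpha)}$. \qed

\subsection{Proof of Theorem~\ref{thm:large}}

\subsubsection{The sign of $\Lambda$ is constant on boxes}

A margin exponent above one prevents a smooth regression function from crossing $1/2$; compare \cite[Proposition~3.4]{AT}. We need the following version. If $f_{i|0}+f_{i|1}>0$ on an open interval $I_i$ for each $i\in S$, then $\sgn\Lambda\in\{-1,0,1\}$ is $P$-a.e.\ constant on $\prod_{i\in S}I_i\times\RR^{S^c}$.

Suppose first that both densities are positive on every $I_i$. By \eqref{eq:density}, $\Lambda$ is locally Lipschitz on the box, and $P$ has a positive continuous density there. Assume that $\Lambda(x)>0$ while $\{\Lambda\le0\}$ has positive measure, and let $x'$ be a density point of the latter set. For a set of small vectors $u$ of positive measure, $\Lambda(x'+u)\le0$ and $\Lambda(x+u)\ge\Lambda(x)/2$. For small $t$, each of the parallel segments $[x'+u,x+u]$ meets $\{0<\Lambda\le t\}$ in length at least a fixed multiple of $t$. By Fubini's theorem, $\liminf_{t\to0}P(0<\Lambda\le t)/t>0$, which contradicts $\alpha>1$. The same argument applies to $-\Lambda$, and this proves the claim in the present case.

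In general, the claim is clear if some $f_{i|y}$ vanishes identically on $I_i$. Otherwise each $O_i=I_i\cap\{f_{i|0}f_{i|1}>0\}$ is nonempty, by connectedness, and the first case applies to every product of components of the $O_i$. A Gaussian copula density is bounded in one variable when the others are fixed. Hence $\Lambda\to+\infty$ as $x_i$ approaches a zero of $f_{i|0}$ in $I_i$, and $\Lambda\to-\infty$ at a zero of $f_{i|1}$.

If one $I_i$ contained zeros of both kinds, some component of $O_i$ would have an endpoint of each kind, and $\Lambda$ would take both signs on one product of components. Zeros of different kinds in different coordinates lead to the same contradiction. So all zeros belong to one class, say class $0$. If there is such a zero, then $\Lambda>0$ a.e.\ on each product of components and $\Lambda=+\infty$ on the rest of the box. This proves the claim.

\subsubsection{Candidate rules}

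Split the sample in halves, and rename the size of a half $n$. The candidates use the first half. For each $i$ let $F=(F_{i|0}+F_{i|1})/2$, with empirical version $\wh F$. Let $\eta$ be a small constant and $k=\lceil\beta\rceil$. Starting from the unit intervals, stop at $I$ if $\wh F(I)\le L^2/n$. Otherwise stop, and call $I$ \emph{certified}, if
\[
|I|^{\beta+1}\le2\eta\wh F(I)\quad\text{and}\quad|k\wh F(I')/\wh F(I)-1|\le2\eta
\]
for each of the $k$ equal parts $I'$ of $I$. In all other cases, bisect $I$.

Work on $\cG$ and let $i\in S$. The density $f$ of $F$ satisfies Assumption~\ref{as:smooth} with $2R$ in place of $R$. If $\wh F(I)>L^2/n$, then $|\wh F(J)-F(J)|\lesssim L^{-1/2}F(I)$ for all intervals $J\subset I$. Thus a bisected interval has mass above $1/n$ and is not $\eta$-flat, and Lemma~\ref{lem:part} applies with $q=q_0$. In particular, the uncertified cells have total mass $\la n^{-\theta}$. They form a union of $\la n^{1-\theta}$ intervals, so their empirical mass is also $\la n^{-\theta}$ by Lemma~\ref{lem:conc}. On a certified cell, \eqref{eq:norm} below gives $\sup_I|f-F(I)/|I||\lesssim\eta F(I)/|I|$. Hence $f>0$ there if $\eta$ is small.

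On each cell $I$ put $g_{i|y}=f_{i|y}\wh F_{i|y}(I)/F_{i|y}(I)$, with $0/0=0$. The distribution function of $g_{i|y}$ equals $\wh F_{i|y}$ at the endpoints of the cells. Lemma~\ref{lem:sum} gives $\rho_t(f_{i|y},g_{i|y})\la n^{-\theta}t^{1-\bar q_0}$. We take
\[
t=\max\big\{(sn^{-\theta})^{1/(\bar q_0+\alpha)},\ (s\ell/n)^{1/(2+\alpha)},\ L^3s/\sqrt n\big\}.
\]
Since $s\le n^{1/4}$, we have $s/\sqrt n\le(s/n)^{1/3}$, so $t^{1+\alpha}\la\psi(q_0)$. We may assume that $t\le1$.

Let $U\subset\{1,\dots,d\}$ with $|U|\le s$. For a box $\prod_{i\in U}I_i$ of cells, let $\wh\pi_y$ be the $N(0,\wh\Sigma_{UU})$ probability of the box obtained by applying $\Phi^{-1}\circ\wh F_{i|y}$ to the endpoints. On this box define $c_U=\sgn\log(\wh\pi_1/\wh\pi_0)$ if $|\log(\wh\pi_1/\wh\pi_0)|>8t$, and $c_U=0$ otherwise. We also put $c_U=0$ whenever these quantities are undefined.

Let $\chi=\tanh(\Lambda/2)$ and $c^*=\sgn\Lambda$. For a function $c$ with values in $\{-1,0,1\}$, put
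\[
\mathcal L(c)=\int(|\chi|+t)\1\{c\ne c^*\}\,dP,\qquad\text{so that}\qquad\cE(\1\{c=1\})\le\mathcal L(c).
\]
We claim that $\mathcal L(c_S)\la t^{1+\alpha}$. Write $\pi_y$ for the true probability of a box. By Proposition~\ref{prop:stable}(c) on $\RR^S$ and Lemma~\ref{lem:chaos}, the divergence $D_{2t}$ between the true and estimated box probabilities is $\la t^{1+\alpha}$. So there are numbers $\pi_y'$, within a factor $e^{2t}$ of $\wh\pi_y$, for which the errors $\epsilon=\sum_y|\pi_y-\pi_y'|$ sum over the boxes to $\la t^{1+\alpha}$.

Boxes with an uncertified side have total mass $\la sn^{-\theta}\le t^{1+\alpha}$. On every other box $c^*$ is constant, and a mistake costs $\frac12|\pi_1-\pi_0|+\frac t2(\pi_0+\pi_1)$. There are three cases.

If $c^*=0$, then $\pi_0=\pi_1$. A mistake forces $|\log(\pi_1'/\pi_0')|>4t$, so it costs $\lesssim\epsilon$.

If $\pi_1>e^{24t}\pi_0$, a mistake forces $\pi_1'\le e^{12t}\pi_0'$. Then $\epsilon\gtrsim\pi_1-e^{12t}\pi_0\gtrsim\pi_1-\pi_0\gtrsim t(\pi_0+\pi_1)$, so it again costs $\lesssim\epsilon$. The case $\pi_0>e^{24t}\pi_1$ is symmetric.

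On the union of the remaining boxes, $|\chi|$ is a.e.\ positive and has average at most $12t$. By Markov's inequality this union has mass at most $2P(0<|\chi|\le24t)\lesssim t^\alpha$, so it costs $\lesssim t^{1+\alpha}$. The claim follows.

\subsubsection{Selection}

We treat the value $0$ as a reject option \cite{HW}, which controls the variance on $\{\Lambda=0\}$. Let $\Gamma(c)=\int(c\chi-t|c|)\,dP$. Considering separately the sets $\{\chi=0\}$, $\{0<|\chi|\le2t\}$ and $\{|\chi|>2t\}$, we get
\[
\mathcal L(c)/3-Ct^{1+\alpha}\le\Gamma(c^*)-\Gamma(c)\le2\mathcal L(c).
\]
Let $\wh\Gamma(c)$ be the average of $(2Y-1)c(X)-t|c(X)|$ over the second half. Let $\wh c$ maximize $\wh\Gamma$ over the at most $(d+1)^s$ candidates, and put $\wt\delta_n=\1\{\wh c=1\}$.

The variance of $\wh\Gamma(c)-\wh\Gamma(c^*)$ is $\lesssim P(c\ne c^*)/n\le\mathcal L(c)/(nt)$. By Bernstein's inequality, with probability at least $1-1/n$ this difference is within $\mathcal L(c)/6+C(s\ell+L)/(nt)$ of its mean for every candidate. Then $\wh\Gamma(\wh c)\ge\wh\Gamma(c_S)$ gives
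\[
\mathcal L(\wh c)\lesssim\mathcal L(c_S)+t^{1+\alpha}+(s\ell+L)/(nt)\la t^{1+\alpha}.
\]
Since $1/n\le t^{1+\alpha}$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $q=q_1$ if $\alpha\le1$ and $q=q_0$ otherwise. We bound $\mathcal R$ below by each term in turn. We may assume that $\zeta=sn^{-\theta}\le1$, since the first term already gives $\mathcal R\gtrsim1$ at $s=\lfloor n^\theta\rfloor$. Let $b$ be a fixed $C^\infty$ density supported on $[0,1]$, and let $c$ be a small constant. Marginals that are not specified are standard normal.

\subsubsection{The cost of the marginals}

Take $\Sigma=I$. Let $\gamma=\zeta^{1/(q+\alpha)}$ if $q>1$, and $\gamma=1$ otherwise. Define $\varepsilon$ by $\varepsilon^\tau=cn^{-\theta}\gamma^{-q}$. Then
\begin{equation}\label{eq:scale}
s\varepsilon^\tau\le c\gamma^\alpha,\qquad s\varepsilon^\tau\gamma=c\,\zeta^{(1+\alpha)/(\bar q+\alpha)}.
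\end{equation}
Let $h=(\varepsilon\gamma)^{1/\beta}$ if $\alpha\le1$, and $h=\varepsilon^{1/\beta}$ otherwise. In both cases $n\varepsilon h\gamma^2=c^{1/\theta}$. Put $N=\lceil\varepsilon^{\tau-1}/h\rceil$. We now define a function $u\ge0$ on $[0,\infty)$ and functions $g_\sigma\le1$ indexed by $\sigma\in\{\pm1\}^N$.

If $\alpha>1$, let $u(x)=\varepsilon\sum_{k=1}^{2N}b(x/h-k)$. Let $g_\sigma$ equal $\sigma_k$ and $-\sigma_k$ on the two bumps of the $k$th pair.

If $\alpha\le1$, let $u=\varepsilon$ on $N$ adjacent cells of length $h$, with a fixed smooth ramp of unit length on each side. Let $g$ on $[0,1]$ equal $-\sqrt2$ on $[0.2,0.3]$ and $1$ outside $[0.1,0.4]$. Join these values by affine copies of a primitive of $\{x(1-x)\}^{\lceil\beta\rceil}$, so that
\begin{equation}\label{eq:steep}
|g'|\gtrsim\operatorname{dist}(g,\{1,-\sqrt2\}).
\end{equation}
On cell $k$, let $g_\sigma$ be a rescaled copy of $g$ or of $g(1-\cdot)$, according to $\sigma_k$. Put $g_\sigma=1$ elsewhere.

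In both cases $\pi_y=\int ue^{y\gamma g_\sigma}\asymp\varepsilon^\tau$ does not depend on $\sigma$, and $\pi_1\le3\pi_0$. For each $i\le s$ choose a sign vector $\sigma^i$ and put
\[
f_{i|y}(x)=(1-3\pi_0)b(x+1)+u(x)e^{y\gamma g_{\sigma^i}(x)}+(3\pi_0-\pi_y)b(x+2+y).
\]
The choice of $h$ bounds the H\"older constants in terms of $\beta$. Also $\int\min(f_{i|y},v)\lesssim v+\varepsilon^{\tau-1}\min(\varepsilon,v)\lesssim v^\tau$ for $v\le1$. So Assumption~\ref{as:smooth} holds.

We check the margin. When $\Lambda$ is finite, it is $\gamma$ times the sum of $g_{\sigma^i}(x_i)$ over the coordinates with $u(x_i)>0$. If $\alpha>1$, this lies in $\gamma\mathbb Z$, so $P(0<|\Lambda|\le t)\le es\pi_0\1\{t\ge\gamma\}$.

If $\alpha\le1$, let $V_1,V_2,\dots$ be independent copies of $g_\sigma(X')$, where $X'$ has density $u/\pi_0$. Their law does not depend on $\sigma$. For nonnegative integers with $k+l=j\ge1$, the bound $|k^2-2l^2|\ge1$ gives $|k-l\sqrt2|\ge1/(2j)$. So if $|V_1+\dots+V_j|\le1/(4j)$, some $V_i$ is at distance at least $1/(4j^2)$ from $\{1,-\sqrt2\}$. There its density is $\lesssim j^2$, by \eqref{eq:steep}. Hence $\mathbb P(|V_1+\dots+V_j|\le v)\lesssim j^3v$ for all $v>0$, and
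\[
P(0<|\Lambda|\le t)\le\sum_{j\ge1}\frac{(es\pi_0)^j}{j!}\min(1,Cj^3t/\gamma)\lesssim s\pi_0\min(1,t/\gamma).
\]
In both cases \eqref{eq:scale} gives Assumption~\ref{as:margin} for small $c$.

We finish with Assouad's argument \cite{Tsy}. Flipping $\sigma^i_k$ changes the law of the training data by $H^2\lesssim n\varepsilon h\gamma^2$, and hence by at most $1/2$ in total variation. Consider the set on which $x_i$ lies in the $k$th pair of bumps, or in the copy of $[0.2,0.3]$ in cell $k$, and all other informative coordinates lie in $[-1,0]$. These $sN$ sets are disjoint, and each has $P_0$-mass $\gtrsim\varepsilon h$. On such a set $|\Lambda|\asymp\gamma$, and the flip reverses the sign of $\Lambda$. Averaging over the signs gives $\mathcal R\gtrsim sN\varepsilon h\gamma\ge s\varepsilon^\tau\gamma$. By \eqref{eq:scale}, this is the first term of $\psi(q)$.

\subsubsection{The cost of selection}

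We have $\bar q\le2$ and $\theta(2+\alpha)<\bar q+\alpha$. So the second term of $\psi(q)$ is $\lesssim$ the first if $d\le n^8$. Assume that $d>n^8$, take $\Sigma=I$, and put
\[
\gamma=\tfrac12\min(1,s\ell/n)^{1/(2+\alpha)},\qquad w=c\gamma^\alpha/s,\qquad k=\lfloor d/s\rfloor .
\]
Then $n\gamma^2w\le c\ell$ and $wk\gtrsim d^{1/2}$. Let
\[
f(x)=(1-w)b(x+1)+\tfrac w2\{b(x)+b(x-1)\},\qquad g=\1_{[0,1)}-\1_{[1,2)}.
\]
In each of $s$ disjoint blocks of $k$ coordinates, pick one coordinate uniformly at random and give it the densities $f\{1+(2y-1)\gamma g\}$. All other coordinates have density $f$. Assumption~\ref{as:smooth} holds. So does Assumption~\ref{as:margin}, since $\Lambda$ is an integer multiple of $\log\frac{1+\gamma}{1-\gamma}$ and is nonzero with probability at most $sw$.

For any rule, $2\cE(\delta)=\operatorname{TV}(P_0,P_1)-(P_1-P_0)(\delta=1)$. The event that exactly one chosen coordinate has $g\ne0$ shows that $\operatorname{TV}(P_0,P_1)\ge sw\gamma/2$.

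The mean of $(P_1-P_0)(\wh\delta=1)$ over the prior and the data is at most the total variation between the two joint laws of the training data and a test point, one for each test label. These laws are products over the blocks. Within a block, take expectations under the law in which all coordinates have density $f$. Let $\mathsf L_j$ be the likelihood ratio of the training data when $j$ is the chosen coordinate. The variables $\mathsf L_jg(X_j)$ are independent and centered, so the block contributes
\[
\gamma\,\EE\Big|\frac1k\sum_j\mathsf L_jg(X_j)\Big|\le\gamma\Big\{\frac{w(1+\gamma^2w)^{2n}}k\Big\}^{1/2}\le w\gamma\frac{e^{c\ell}}{\sqrt{wk}}\le\frac{w\gamma}4 .
\]
Therefore $\mathcal R\ge sw\gamma/8\gtrsim\gamma^{1+\alpha}$.

\subsubsection{The cost of the copula}

Let $\alpha\le1$. We may assume that $m$ exceeds a large constant, since otherwise the selection term dominates. Put $\gamma^2=cm\ell/n$ and $w=c\gamma^\alpha$. As $d\ge m^2$, the constant-weight Varshamov--Gilbert bound gives $\exp(c'm\ell)$ subsets of $\{2,\dots,d\}$ of size $m$ with pairwise intersections of size at most $m/2$, where $c'$ is absolute. Let $v\in\RR^{d-1}$ be the indicator of such a subset divided by $\sqrt m$, and take
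\[
\Sigma_v=\begin{pmatrix}1&\gamma v^T\\\gamma v&I\end{pmatrix}.
\]
The first row of its inverse is $(1,-\gamma v^T)/(1-\gamma^2)$, and $m\gamma^2\le c$. So Assumption~\ref{as:sparse} holds with $S=\{1\}$.

Let $f_{1|y}$ be a mixture of three translates of $b$. Both classes give weight $w$ to $b$ itself. The other two translates lie to its left and right, on intervals not used by the other class. The left weight is $(1+2y)/4-w/2$. For $x_1\in[0,1]$ we then have $a_{1|1}\in[\frac12,1]$ and $a_{1|0}\in[-1,-\frac12]$. With $\xi_v=v^T(x_2,\dots,x_d)^T$,
\[
\Lambda=\frac{\gamma(a_{1|1}-a_{1|0})}{1-\gamma^2}\Big\{\xi_v-\frac\gamma2(a_{1|0}+a_{1|1})\Big\}.
\]
Given $x_1$ and $y$, the variable $\xi_v$ is $N(\gamma a_{1|y},1-\gamma^2)$. For $x_1\notin[0,1]$, $\Lambda$ is infinite. Hence $P(0<|\Lambda|\le t)\lesssim w\min(1,t/\gamma)$, and the model lies in $\cP$.

For $v\ne v'$, consider the event $\{x_1\in[0,1],\ \xi_v\in[1,2],\ \xi_{v'}\in[-2,-1]\}$. On it, the two log density ratios have opposite signs and size $\asymp\gamma$. All four class densities are there $\gtrsim wb(x_1)\prod_{j\ge2}\phi(x_j)$, and this function has integral $\gtrsim w$ over the event because $0\le v^Tv'\le1/2$. So the excess risks of any rule in the two models sum to $\gtrsim w\gamma$.

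The Kullback--Leibler divergence of the training law from that with $\Sigma=I$ and the same marginals is $-n\log(1-\gamma^2)\le2cm\ell$. For small $c$, Fano's inequality \cite{Tsy} gives $\mathcal R\gtrsim w\gamma\asymp(m\ell/n)^{(1+\alpha)/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

Put $\varepsilon^2=(s+m)\ell/n$ and work on $\cG$. We may assume that $\varepsilon\le L^{-C}$ for a large $C$, since otherwise the claim is trivial.

\subsubsection{Reduction to a conditional bound}

Applying \eqref{eq:drop} to $(-\infty,\mu_{0,i}]$ gives $(\mu_{1,i}-\mu_{0,i})^2\la\ell/n$ for $i\notin T$. Together with Propositions~\ref{prop:marg}(c), \ref{prop:stable}(c) and~\ref{prop:copula}(b), this yields
\[
D_2(P_y,\wt Q_y)+D_3(P_y,\wh P_y)\la\varepsilon^2.
\]
By Lemma~\ref{lem:compare}, the set $\{|\Lambda|>12\}$ contributes $\la\varepsilon^2$ to the excess risk. On its complement $p_0\asymp p_1$.

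Under $P_y$ write $Z=X-\mu_y$ and $\xi=a^TZ$, where $a=\Omega(\mu_1-\mu_0)/\Delta$. Then $\xi\sim N(0,1)$, $\|a\|_2^2\le\kappa$ and $\Lambda=\Delta\xi\pm\Delta^2/2$. For each $y$, discard $\{|\xi|>2\sqrt L\}$ and the exceptional set of Proposition~\ref{prop:copula}(c). These sets have $P_y$-probability $\la\varepsilon^2$.

A mistake requires $|\Lambda|\le\sum_y|\log(d\wh P_y/dP_y)|$. On what remains of $\{|\Lambda|\le12\}$, it therefore requires $\Lambda^2\la G_0+G_1$, where
\[
G_y=t_0^2+\min\{1,\log^2(dQ_y/dP_y)\}+(1-y)W .
\]
We show below that, under $P_y$,
\begin{equation}\label{eq:cond}
\phi(\xi)\,\EE(G_y\mid\xi)\la\varepsilon^2\qquad\text{for }|\xi|\le2\sqrt L .
\end{equation}
The condition $|\Lambda|\le t$ confines $\xi$ to an interval of length $2t/\Delta$. By \eqref{eq:cond} and Markov's inequality, the mistakes with $t/2<|\Lambda|\le t$ then contribute $\la t\cdot t^{-2}\cdot t\varepsilon^2/\Delta=\varepsilon^2/\Delta$. There are $O(L)$ such ranges between $1/n$ and $12$, and $\{|\Lambda|\le1/n\}$ contributes at most $1/n$. This proves the theorem.

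\subsubsection{Proof of \eqref{eq:cond}}

Let $u=\Sigma a$, so that $u_i$ is the correlation of $Z_i$ and $\xi$. Let $k(\cdot\mid z)$ be the $N(u_iz,1-u_i^2)$ density. Then
\begin{equation}\label{eq:condomega}
\phi(\xi)\,\EE(\omega(Z_i)\mid\xi)=\int\omega(z)\phi(z)k(\xi\mid z)\,dz\la1/n
\end{equation}
by \eqref{eq:omega}, because $k\le1$ if $|u_i|\le1/2$ and $\int k(\xi\mid z)\,dz\le2$ otherwise. If $|u_i|=1$, the bound is immediate from \eqref{eq:omega}. This handles $W$.

For $i\in T$ put $v_i(z)=\wh a_{i|y}(\mu_{y,i}+z)-z$. Proposition~\ref{prop:marg}(c) gives $|\int\wt f_{i|y}-1|\la n^{-1/2}$, so its bound also holds for $\wh f_{i|y}$. Integrating from the nearer tail, the error in the distribution function at $\mu_{y,i}+z$ is $\la\sqrt{\phi(z)/n}+1/n$.

Define $z_*>0$ by $n\phi(z_*)=L^{C}$ with $C$ large. For $|z|\le z_*$, the last bound and the identity $1+v_i'(z)=\wh f_{i|y}(\mu_{y,i}+z)/\phi(z+v_i(z))$ show that $|v_i|+|v_i'|$ is $\la(n\phi)^{-1/2}$ and is at most $1/2$. Redefine $v_i$ to be continuous and constant on each side of $[-z_*,z_*]$. Then
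\begin{equation}\label{eq:v}
v_i(z)^2+v_i'(z)^2+\1\{|z|>z_*\}\la\omega(z).
\end{equation}
For $i\notin T$ put $v_i=\mu_{y,i}-\mu_{0,i}$. The squares of these constants sum to $\la s\ell/n$.

Write $v=(v_i(Z_i))_i$, $v'=(v_i'(Z_i))_i$ and $\Xi=Z^T\Omega v-\sum_iv_i'$. If $|Z_i|\le z_*$ for all $i\in T$, then
\[
\log\frac{dQ_y}{dP_y}=-Z^T\Omega v-\frac12v^T\Omega v+\sum_i\log(1+v_i')=-\Xi+O(\|v\|_2^2+\|v'\|_2^2).
\]
By \eqref{eq:condomega} and \eqref{eq:v}, it remains to prove that
\begin{equation}\label{eq:stein}
\EE(\Xi^2\mid\xi)\lesssim(1+\xi^2)\,\EE(\|v\|_2^2+\|v'\|_2^2\mid\xi).
\end{equation}

View $U=\Sigma^{-1/2}v$ as a function of the standard normal vector $\zeta=\Sigma^{-1/2}Z$. Its Jacobian is $J=\Sigma^{-1/2}\operatorname{diag}(v')\Sigma^{1/2}$. The vector $e=\Sigma^{1/2}a$ has unit length and $\xi=e^T\zeta$. With $\Pi=I-ee^T$,
\[
\Xi=\{\zeta^T\Pi U-\tr(\Pi J)\}+\xi\,e^TU-e^TJe .
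\]
For a bounded Lipschitz vector field $V$ under a standard Gaussian law, integration by parts gives $\EE(\zeta^TV-\operatorname{div}V)^2=\EE\|V\|_2^2+\EE\tr\{(\nabla V)^2\}$. Apply this on the hyperplane where $\xi$ is fixed. The conditional second moment of the term in braces is then the conditional mean of
\[
\|\Pi U\|_2^2+\tr J^2-2e^TJ^2e+(e^TJe)^2 .
\]
Here $\|U\|_2^2\le\kappa\|v\|_2^2$ and $\tr J^2=\|v'\|_2^2$. For $k=1,2$ we have $|e^TJ^ke|=|\sum_ia_iu_i(v_i')^k|\le\sqrt\kappa\|v'\|_2^k$. This proves \eqref{eq:stein}. \qed

\section{Proofs for Section~\ref{sec:copula}}\label{sec:pf3}

\subsection{Proof of Lemma~\ref{lem:compare}}

Let $g_y$ be the density of $Q_y$. Suppose that $p_1>e^{4t}p_0$ and $\delta=0$, so that $g_1\le g_0$. Since $e^{4t}\ge2e^{2t}-1$,
\[
\tfrac12(p_1-p_0)\le p_1-e^{2t}p_0\le(p_1-e^tg_1)_++e^t(g_0-e^tp_0)_+ .
\]
The other kind of mistake is symmetric, and integration gives the first bound. The second follows from $|p_1-p_0|=(p_0+p_1)\tanh(|\Lambda|/2)$. \qed

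\subsection{Proof of Lemma~\ref{lem:conc}}

We may take $F$ uniform on $[0,1]$. Divide $[0,1]$ into $n$ equal cells. There are at most $n^k$ partitions into $k$ intervals made of whole cells. For each of them, the Kullback--Leibler divergence of the empirical probabilities from the true ones exceeds $x$ with probability at most $(n+1)^ke^{-nx}$ \cite[Theorem~11.2.1]{CT}. This divergence dominates $H^2$. Taking $nx=3k\log(n+1)+u$ and a union bound proves the lemma for all such partitions.

Given $I_1,\dots,I_N$, use the partition into the at most $2N$ cells that contain an endpoint and the gaps between them. The endpoint cells have total true and empirical mass $\lesssim(NL+u)/n$. Each $I_k$ consists of at most one gap and a part of the endpoint cells. The inequality $|\sqrt{a+b}-\sqrt a|\le\sqrt b$ finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:stable}}

Let $a_i$ and $b_i$ be the compositions of $\Phi^{-1}$ with the distribution functions of $f_i$ and $g_i$.

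(a) By the triangle inequality we may change a single marginal $i$. For $Z\sim N(0,\Sigma)$, the laws of $Z_{-i}$ given $Z_i=a$ and given $Z_i=b$ are Gaussian, with equal covariances and Mahalanobis distance $(\Omega_{ii}-1)^{1/2}|a-b|$. Therefore
\[
\|Q_f-Q_g\|_1\le\varepsilon_i+\int f_i\min(2,\sqrt\kappa\,|a_i-b_i|).
\]
Substitute $u=\Phi(a_i(x))$. Since $|\Phi(b_i)-u|\le\varepsilon_i$ and $\phi(\Phi^{-1}(u))\gtrsim\min(u,1-u)$, we have $|a_i-b_i|\lesssim\varepsilon_i/\min(u,1-u)$ whenever this minimum is at least $2\varepsilon_i$. Integrating over $u$ proves (a).

(b) By (a) and approximation we may assume that all the densities are positive. We use the midpoint map from the classical proof of the Pr\'ekopa--Leindler inequality \cite{Gar}. Put $w_i=(a_i+b_i)/2$ and $c_i=\sqrt{a_i'b_i'}/w_i'\le1$. Let $\mu$ be the law under which $(w_i(X_i))_i$ is $N(0,\Sigma)$. The parallelogram identity gives
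\[
\int\sqrt{dQ_f\,dQ_g}=\int e^{-(a-b)^T\Omega(a-b)/8}\prod_ic_i\,d\mu\ge\int\prod_i\xi_i^\kappa\,d\mu,
\]
where $\xi_i=c_ie^{-(a_i-b_i)^2/8}\in[0,1]$. The same identity in one dimension shows that $\int\xi_i\,d\mu=\int\sqrt{f_ig_i}$. Now use $1-\prod_i\xi_i^\kappa\le\kappa\sum_i(1-\xi_i)$.

(c) We may assume that each $\rho_t(f_i,\wt g_i)<1/4$. Let $r_i=\wt g_i$ where the minimum defining $\rho_t$ is attained by its first argument, and $r_i=f_i$ elsewhere. Then
\[
\rho_t(f_i,\wt g_i)=H^2(f_i,r_i)/t+\|r_i-\wt g_i\|_1 .
\]
We have $|1-(\int r_i)^{1/2}|\le H(f_i,r_i)<1/2$. So the normalization $\bar r_i$ of $r_i$ satisfies $H^2(f_i,\bar r_i)\le4H^2(f_i,r_i)$ and $\|\bar r_i-g_i\|_1\le8\|r_i-\wt g_i\|_1$. Apply (b) to $(f,\bar r)$ and (a) to $(\bar r,g)$, and combine the two bounds by \eqref{eq:D}. \qed

\subsection{Proof of Lemma~\ref{lem:chaos}}

Let $\gamma_j$ be the eigenvalues of $\Sigma^{1/2}\wt\Omega\Sigma^{1/2}-I$. The log density ratio is $\frac12\sum_j\{\log(1+\gamma_j)-\gamma_j\xi_j^2\}$. The $\xi_j$ are independent centered normal variables, with variance $1$ under one law and $1/(1+\gamma_j)$ under the other. In both cases the mean is $O(\nu^2)$. By Bernstein's inequality, the deviation from the mean is $O(\nu L)$ with probability at least $1-1/n$. \qed

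\subsection{Proof of Proposition~\ref{prop:copula}}

\subsubsection{The precision matrix}

Let $i\in T\subset S$, and let $\Omega e_i$ have $k_i$ nonzero entries. The pair $(\Omega e_i,\|\Omega e_i\|_1)$ is feasible in the linear program. So $\|\wh w_i\|_1$ and the optimal value are at most $\|\Omega e_i\|_1\le M$. For $v_i=\wh w_i-\Omega e_i$, this gives $\|\Sigma v_i\|_\infty\le2M\lambda$ and $\|v_i\|_1\le2\sqrt{k_i}\|v_i\|_2$. Hence
\[
\kappa^{-1}\|v_i\|_2^2\le v_i^T\Sigma v_i\le4M\lambda\sqrt{k_i}\|v_i\|_2,
\]
and so $\sum_{i\in T}(\|v_i\|_2^2+v_i^T\Sigma v_i)\lesssim(s+m)\lambda^2$.

Let $\wt\Omega$ be the symmetric matrix with blocks $A$, $B$, $B^T$ and $\Omega_{T^cT^c}$. Let $U$ have rows $v_i^T$ for $i\in T$ and zero rows otherwise, and let $U_0$ keep only its $T\times T$ block. Then $\wt\Omega-\Omega=U+U^T-(U_0+U_0^T)/2$. Since $\lambda_{\max}(\Sigma_{TT})\le\kappa$,
\[
\|\Sigma^{1/2}U\Sigma^{1/2}\|_F^2\le\kappa\sum_iv_i^T\Sigma v_i,\qquad\|\Sigma^{1/2}U_0\Sigma^{1/2}\|_F\le\kappa\|U_0\|_F .
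\]
Thus Lemma~\ref{lem:chaos} applies to $\wt{\mathcal N}=N(0,\wt\Omega^{-1})$ for every $t\ge t_0$. Also $A\succeq\Omega_{TT}/2\succeq\Sigma_{TT}^{-1}/2\succeq I/(2\kappa)$.

\subsubsection{The scores}

For $j\notin T$ and $z=a_{j|0}(x_j)$, we claim that
\begin{equation}\label{eq:score}
(\wh z_j-z)^2\la\ell\,\omega(z).
\end{equation}
By symmetry assume that $z\le0$. On $\cG$ we have $|\Phi(\wh z_j)^{1/2}-\Phi(z)^{1/2}|\le r$, where $r^2=CL\ell/n$. If $\Phi(z)\ge100r^2$, the mean value theorem gives $(\wh z_j-z)^2\lesssim r^2/\Phi(z)$. This is bounded, and it is also $\lesssim r^2(1+|z|)/\phi(z)$. If $\Phi(z)<100r^2$, then $\phi(z)\la\ell/n$, while $(\wh z_j-z)^2\lesssim L+z^2$. In both cases \eqref{eq:score} follows.

\subsubsection{The estimated laws}

The law $Q_y$ is the image of $N(0,\Sigma)$ under an injective coordinatewise quantile map $\Psi_y$. The components of $\Psi_y$ outside $T$ do not depend on $y$. Let $\wt Q_y$ be the image of $\wt{\mathcal N}$ under $\Psi_y$.

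Under $\wt{\mathcal N}$, given that the coordinates in $T^c$ equal $z$, those in $T$ are $N(-A^{-1}Bz,A^{-1})$. Define $\wh{\mathcal N}$ by changing this conditional mean to $-A^{-1}B\wh z$, where $\wh z$ is regarded as a function of $z$ through $\Psi_y$. Let $\wh P_y$ be the image of $\wh{\mathcal N}$. Its density is \eqref{eq:rule} times a factor free of $y$, which proves (a).

Put $W=(\wh z-z)^TB^TA^{-1}B(\wh z-z)$ and $b_j=\sum_i|B_{ij}|$. By Cauchy--Schwarz, $W\le2\kappa M\sum_jb_j(\wh z_j-z_j)^2$. Under $\wt{\mathcal N}$ and given $z$, the variable $\log(d\wh{\mathcal N}/d\wt{\mathcal N})$ is $N(-W/2,W)$. With \eqref{eq:score} and Lemma~\ref{lem:chaos}, this proves (c). Finally, by Lemma~\ref{lem:chaos} and \eqref{eq:omega},
\[
H^2(\wt{\mathcal N},\wh{\mathcal N})\le\EE_{\wt{\mathcal N}}\min(2,W)\le e\,\EE_{N(0,\Sigma)}W+4/n\la s\ell/n .
\]
Part (b) follows from this bound, \eqref{eq:D} and Lemma~\ref{lem:chaos}. \qed

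\section{Proofs for Section~\ref{sec:naive}}\label{sec:pf4}

Let $g$ be $\beta$-H\"older with constant $\lesssim1$, and divide an interval $I$ into $\lceil\beta\rceil$ equal parts $I'$. A polynomial of degree below $\lceil\beta\rceil$ whose integral over each part vanishes is zero. Taylor's theorem and the equivalence of norms on polynomials therefore give
\begin{equation}\label{eq:norm}
\sup_I|g|\lesssim|I|^\beta+\frac1{|I|}\sum_{I'}\Big|\int_{I'}g\Big| .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:part}}

By \eqref{eq:norm}, $f\lesssim1$. So bisected intervals have length $\gtrsim1/n$, and only $O(L)$ lengths occur. Fix $w\in[1/n,1]$ and put $\varepsilon=w^{\beta/(\beta+1)}$. Let $b$ be the largest power of two not exceeding $cw^{1/(\beta+1)}$, where $c$ is small. We count the dyadic intervals $I$ of a given length $h$ with $w<F(I)\le2w$.

Suppose that $h\ge b$. Applying \eqref{eq:norm} to subintervals of length $b$ gives $f\lesssim\varepsilon$ on $I$, and this uses only $F(I)\le2w$. By \eqref{eq:tail}, all intervals of length $h$ and mass at most $2w$ have total mass $\la w^\theta$. So the count is $\la w^{\theta-1}$.

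Suppose that $h<b$. Then $I$ lies in a dyadic interval $J$ of length $b$ and mass above $w$. By \eqref{eq:norm}, $\sup_Jf\lesssim F(J)/b$, so $\int_J\min(f,\varepsilon)\gtrsim w$. By \eqref{eq:tail} there are $\la w^{\theta-1}$ such $J$. On $J$, the function $f$ differs from a polynomial of degree below $\lceil\beta\rceil$ by at most
\[
Cb^\beta\le Cc^{\beta+1}w/b\le Cc^{\beta+1}\sup_If .
\]
If $I$ is at distance at least $C'h$ from all complex roots of this polynomial, the ratio of any two of its values on $I$ is $1+O(1/C')$. Also $h^{\beta+1}\le c^{\beta+1}F(I)$. For $c$ small and $C'$ large, $I$ is therefore $\eta$-flat. So each $J$ contains $O(1)$ of our intervals that are not $\eta$-flat, and their number is again $\la w^{\theta-1}=n^{1-\theta}(nw)^{q_0/2-1}$.

If $I$ is $1$-flat but not good, then $h>(w/n)^{1/(2\beta+2)}$. Hence $f\le\varepsilon':=4w(n/w)^{1/(2\beta+2)}$ on $I$. By \eqref{eq:tail}, or trivially if $\varepsilon'>1$, the number of these intervals is $\la(\varepsilon')^\tau/w\asymp n^{1-\theta}(nw)^{q_1/2-1}$.

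A cell of mass above $w$ is either a unit interval or half of a bisected interval of mass above $w$. Summing the counts over lengths and dyadic masses proves \eqref{eq:count}. It also shows that only $\la n^{1-\theta}$ cells are not unit intervals, so those of mass at most $L^3/n$ have total mass $\la n^{-\theta}$. The unit cells of mass at most $L^3/n$ are covered by the case $h\ge b$. \qed

\subsection{Proof of Lemma~\ref{lem:sum}}

Split $\mathcal I$ into $O(L)$ groups with $w<F(I)\le2w$ and $w\ge1/n$. By Cauchy--Schwarz, a group of $N$ intervals contributes
\[
\la\min\big\{(N+b)/(nt),\ \sqrt{(N+b)Nw/n}\big\}.
\]
If $N\le b$, this is at most $2b/(nt)$. Otherwise put $x=\sqrt{nw}\ge1$. By \eqref{eq:count} the contribution is
\[
\la n^{-\theta}x^{q-2}\min(1/t,x)\le n^{-\theta}x^{\bar q-2}\,t^{1-\bar q}x^{2-\bar q}=n^{-\theta}t^{1-\bar q}.
\]
The rest of the line contributes $\la n^{-\theta}$. \qed

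\subsection{Proof of Proposition~\ref{prop:marg}}

Drop the indices $i$ and $y$. The Legendre expansion gives $|K_J|\lesssim L^2/|J|$, so the polynomial $K_J(x,\cdot)$ has total variation $\lesssim L^3/|J|$ on $J$. Integration by parts and Lemma~\ref{lem:conc} give, on $\cG$,
\begin{equation}\label{eq:noise}
\Big|\wh f_J(x)-\int_JK_J(x,u)f(u)\,du\Big|\lesssim\frac{L^3}{|J|}\Big(\sqrt{\wh F(J)L/n}+\frac Ln\Big)\le\frac{\sigma_J}L .
\end{equation}
Lemma~\ref{lem:conc} also gives
\[
L^4\{\sqrt{F(J)/n}+1/n\}\lesssim|J|\sigma_J\la\sqrt{F(J)/n}+1/n .
\]
The bias of the projection is $\lesssim L^2$ times the uniform distance on $J$ from $f$ to the polynomials of degree at most $\lceil L\rceil$. Finally, suppose that $x\in I$ and that a number $v\ge0$ lies in the confidence interval of every $J$ with $x\in J\subset I$. Then the intersection procedure reaches $I$, so $|\wt f(x)-v|\le2\sigma_I$.

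(a) Bisect until each cell is good or has mass at most $1/n$. Lemma~\ref{lem:part} applies with $q=q_1$.

If $F(I)\le1/n$, then $\wh F(I)\lesssim L/n$, so $|\wh f_J|\le\sigma_J$ for all $J\subset I$. Taking $v=0$ gives $\int_I\wt f\la1/n$, and $\wt f=0$ on $I$ if $I$ is a unit interval. Only $\la n^{1-\theta}$ cells are not unit intervals. So $f+\wt f$ has integral $\la n^{-\theta}$ over all cells of mass at most $1/n$.

Any other cell $I$ is good. For $J\subset I$ we have $|J|^{2\beta+2}\le(|J|/|I|)F(I)/n\le2F(J)/n$. The bias on $J$ is thus $\lesssim L^2|J|^\beta\lesssim\sigma_J/L^2$. By \eqref{eq:noise} we may take $v=f(x)$, which gives $|\wt f-f|\la\sqrt{F(I)/n}/|I|$ on $I$. Since $f\ge F(I)/(2|I|)$ there,
\[
\int_I\Big(\sqrt{\wt f}-\sqrt f\Big)^2\la1/n,\qquad\int_I\wt f\la F(I).
\]
Apply Lemma~\ref{lem:sum} with $b=0$.

(b) Use the partition from (a) for $f=(f_{i|0}+f_{i|1})/2$. On a good cell, \eqref{eq:norm} applied to $f_{i|0}-f_{i|1}$ gives
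\[
\int_I\big(\sqrt{f_{i|0}}-\sqrt{f_{i|1}}\big)^2\lesssim\frac{|I|^2}{F(I)}\sup_I|f_{i|0}-f_{i|1}|^2\lesssim\frac1n+\sum_{I'}\big(F_{i|0}(I')^{1/2}-F_{i|1}(I')^{1/2}\big)^2 .
\]
By \eqref{eq:drop}, Lemma~\ref{lem:sum} applies with $b=\ell$.

(c) Cram\'er's inequality $\sup|\phi^{(k)}|\lesssim\sqrt{k!}$ and Taylor's theorem bound the bias by $n^{-2}$ on every dyadic interval. So we may take $v=f(x)$ for every $I\ni x$. If $|z|\le2\sqrt L$, choose $|I|\asymp1/L$. Then $F(I)\asymp\phi(z)|I|$, and the bound follows. If $|z|>2\sqrt L$, the unit interval containing $\mu+z$ has mass at most $1/n$, so $\wt f(\mu+z)=0$ as in (a). The error is then $\phi(z)\le\sqrt{\phi(z)/n}$. \qed

\end{document}
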